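# Barely Correlated, Still Fragile: Sharp Limits on Certifying Redundancy under Common-Cause Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that acts on $P$ inferred beliefs can often absorb independent errors. Beaumaster and Schrater propose certifying such a team from how often pairs of beliefs are wrong together. We determine how small the covariances must be for this to be safe. We consider monotone tasks in which damage compounds, a fixed accuracy, and errors produced by independent common causes. All covariances are at most $\Delta$, where $\Delta$ lies between $P^{-2}$ and a small constant. For large $P$, and up to factors depending only on the accuracy, the worst shortfall from independent errors is $\min\{1,\Delta P/\log P\}$ of the benefit's range. The smallest share of redundancy retained is $\sqrt{\log(1/\Delta)/\log P}$. Higher-order statistics do not remove the danger. For every tolerance there is a $c>0$ such that two modules can agree on all error rates up to order $P^c$, while one is nearly harmless and the other is nearly as bad as fully shared errors. The examples are positively associated, so they limit every certificate for associated errors. The matching guarantees are proved for common causes.

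## 1 Introduction

A redundant team survives a wrong belief because other beliefs cover for it. If all beliefs are wrong together, nothing is covered, and the team does no better than a single belief of the same accuracy. A certificate has to decide where a real module lies between independent and fully shared errors.

Beaumaster and Schrater [1] give the direction: when damage compounds, positively associated errors lower the benefit. Their Blind-Spot Gate estimates the amount from pairwise error rates. They also prove that order-$k$ rates cannot always decide whether acting pays, but they leave the size of this failure open. For $k\ge2$, their two witness modules have the pairwise rates of independent errors. Uncorrelated associated variables are independent [2], so the witnesses cannot both be associated. One could therefore hope that association rescues the gate: small covariances would mean nearly independent errors, and hence nearly full redundancy.

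We show that this hope needs covariances far smaller than the measured error rates. For common-cause errors there are two thresholds. The independent benefit is guaranteed only when $\Delta=o(\log P/P)$. A constant share of the redundancy is guaranteed only when $\Delta\le P^{-\Omega(1)}$.

**Contributions.** (1) The worst-case shortfall from independence, with a matching example and guarantee (§4). (2) The worst-case share of redundancy retained, again with matching bounds (§5). (3) Associated modules that agree up to a polynomial order and have benefits of opposite sign on nearly the widest possible range of accuracies (§5). Table 1 gives the scope of each claim.

*Table 1: Scope of the results. Constants depend on the accuracy or the tolerance.*

| claim | example | guarantee |
|---|---|---|
| Shortfall of order $\min\{1,\Delta P/\log P\}$ (Theorem 1) | common causes | common causes; all associated modules up to a factor $\log P$ |
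| Retained share of order $\sqrt{\log(1/\Delta)/\log P}$ (Theorem 2) | common causes | common causes |
| Order $P^c$ cannot exclude the fully shared loss (Theorem 3) | common causes | no module loses more |

## 2 Related work

**Limited independence.** The closest work is by Chekuri, Ueltzen and Vondrák [3]. Using binary Reed–Muller codes, they show that pairwise, and even $k$-wise, independent sampling guarantees only an $O(1/\sqrt{\log P})$ fraction of the maximum of a nonnegative submodular function. Dughmi, Kalayci and Patel [4] give pairwise independent sets of low matroid rank, with small marginals. These laws are uncorrelated but dependent, so they are not associated. Proposition 2 builds on the dimension count of [3]. It adds sparse causes, whose union is associated, and a digit statistic that allows polynomial order.

**Certificates and association.** Bhardwaj, Singh and Bhardwaj [5] bound the reliability of agent pipelines by linear programming over measured moments. Our examples limit what any such bound can give on compounding tasks. Newman [2] controls the dependence of associated variables by sums of covariances, and Proposition 1(b) applies his method. The common-cause model is that of Marshall and Olkin [6].

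**Tools.** The task in Theorem 1 adapts the truncated matroids of Balcan and Harvey [7]. Its logarithmic scale parallels the Katz–Trevisan bound for locally decodable codes [8]. The splitting of a random set in its proof is in the spirit of Goemans and Vondrák's boosting lemma [9]. Adamczyk, Ueltzen and Vondrák [10] use Gaussian comparison to design good set families for submodular maximization. Appendix A uses it to bound every common-cause module with small covariances.

## 3 Redundancy and what bounds it

**Setup.** Let $X\subseteq[P]$ be the set of wrong beliefs. A *module* is a law of $X$. It has *accuracy* $a\in(0,1)$ if every belief is right with probability $a$. Its *order-$k$ rates* are the probabilities $\Pr[S\subseteq X]$ for $|S|\le k$. Its *covariances* are those of the indicators $X_u,X_v$ with $u\ne v$.

A *compounding task* has benefit
$$\bar B(X)=1-(1+h)L(X),\qquad h>0,$$
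where the loss $L$ is non-decreasing and supermodular, $L(\emptyset)=0$ and $L([P])=1$. Thus $D_uL(X)=L(X\cup u)-L(X\setminus u)$ is nonnegative and non-decreasing in $X$. This is the monotone submodular case of [1].

Let $R_p$ contain each belief independently with probability $p$, and put $R=R_{1-a}$. Fully shared errors have expected loss $1-a$. Define
$$W=(1-a)-\mathbb E L(R),\qquad G=(1-a)-\mathbb E L(X).$$
We call $W$ the task's *redundancy*, $G$ the part that the module *retains*, and $W-G$ its *shortfall*.

We use one standard bound repeatedly. If $F$ is supermodular with $F(\emptyset)=0$, adding the elements of $S$ in order gives
$$F(S)\le\sum_{u\in S}w_u,\qquad w_u=F([u])-F([u-1]),\qquad \sum_uw_u=F([P]).\tag{1}$$

**Common causes.** A *cause* is a set $\Gamma\subseteq[P]$ with an intensity $\nu(\Gamma)\ge0$. Causes occur independently, each a Poisson$(\nu(\Gamma))$ number of times, and $X$ is the union of those that occur. Every error is non-decreasing in independent variables, so the module is positively associated [11].

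Accuracy $a$ means that the causes containing any one belief have total intensity $\lambda=\ln(1/a)$. Let $\nu_{uv}\le\lambda$ be the total intensity of those containing both $u$ and $v$. Then $\operatorname{Cov}(X_u,X_v)=a^2(e^{\nu_{uv}}-1)$, so
$$a^2\nu_{uv}\le\operatorname{Cov}(X_u,X_v)\le a\,\nu_{uv}.\tag{2}$$

**Proposition 1 (Baselines).** *On a compounding task:*

*(a) Every module of accuracy $a$ has $G\ge0$.*

*(b) Every associated module of accuracy $a$ with covariances at most $\Delta$ has $0\le W-G\le\Delta P/a$.*

*Proof.* (a) Take expectations in (1) with $F=L$.

(b) Take $R$ independent of $X$. Let $Z^u$ agree with $R$ on $[u]$ and with $X$ elsewhere. Then
$$\mathbb EL(Z^{u-1})-\mathbb EL(Z^u)=\operatorname{Cov}\bigl(X_u,D_uL(Z^u)\bigr).$$
Given $R$, the quantity $D_uL(Z^u)$ is non-decreasing in $X$ and lies in $[0,M_u]$, where $M_u=D_uL(R\cup\{v:v>u\})$. Hence $M_u\sum_{v>u}X_v-D_uL(Z^u)$ is also non-decreasing. By association, the covariance lies between $0$ and $\Delta P\,\mathbb EM_u$. Finally, $\sum_u a\,\mathbb EM_u$ telescopes to $1-\mathbb EL(R)\le1$. ∎

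By (a), accuracy alone certifies every module above $a^*=h/(1+h)$, the single-belief threshold of [1]. Dependence statistics matter only below it.

## 4 When independence is a safe estimate

**Theorem 1 (Shortfall).** *Fix $a\in(0,1)$. There are constants $c,C,P_0>0$, depending only on $a$, such that the following hold for $P\ge P_0$.*

*(a) On every compounding task, every common-cause module of accuracy $a$ with covariances at most $\Delta$ has $W-G\le C\Delta P/\ln P$.*

*(b) For every $\Delta\ge P^{-2}$, some such task and module have $W-G\ge c\min\{1,\Delta P/\ln P\}$. In this task $\mathbb EL(R)\le P^{-3}$, and $L$ vanishes on sets of size at most two.*

Large causes are rare because each creates many covariances. Small causes are spread so thinly that the task cannot separate them from independent noise. The two effects meet at causes of size $\log P$.

*Proof of (a).* Put $\epsilon=\Delta/a^2$. By (2), $\nu_{uv}\le\epsilon$, and so for every $u$
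$$\sum_{\Gamma\ni u}\nu(\Gamma)(|\Gamma|-1)\le\epsilon P.\tag{3}$$

*Step 1: interpolation.* Let $X_t=Y\cup R_p$, where $Y$ has intensities $t\nu$, the set $R_p$ is independent of $Y$, and $p=1-a^{1-t}$. The set $R_p$ amounts to singleton causes of intensity $(1-t)\lambda$. The derivative of the expected loss in the intensity of $\Gamma$ is $\mathbb E[L(X_t\cup\Gamma)-L(X_t)]$. Therefore
$$\frac{d}{dt}\mathbb EL(X_t)=\sum_\Gamma\nu(\Gamma)\,\mathbb EI_\Gamma(X_t),$$
where
$$I_\Gamma(S)=L(S\cup\Gamma)-L(S)-\sum_{u\in\Gamma}\bigl(L(S\cup u)-L(S)\bigr).$$
Fix $t\in(0,1)$ and an integer $m\ge1$.

*Step 2: large causes.* For fixed $S$, apply (1) to $\Gamma\mapsto L(S\cup\Gamma)-L(S)$. This gives $I_\Gamma(S)\le\sum_{u\in\Gamma}w_u$, with $w_u\ge0$ and $\sum w_u\le1$. By (3), causes of size above $m$ contribute at most $\epsilon P/m$.

*Step 3: small causes.* Condition on $Y$ and expand $F(S)=L(Y\cup S)$ in the orthonormal $p$-biased Fourier basis. With $\kappa=\sqrt{(1-p)/p}$, we have $\mathbb EF(R_p\cup\Gamma)=\sum_{T\subseteq\Gamma}\hat F(T)\kappa^{|T|}$. Thus $\mathbb EI_\Gamma$ is the part of this sum with $|T|\ge2$.

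For $|T|\ge2$, let $\nu_T\le\epsilon$ be the total intensity of the causes of size at most $m$ that contain $T$. Since $1+\kappa^2=1/p$, (3) gives
$$\sum_{T\ni u,\ |T|\ge2}\nu_T^2\kappa^{2|T|}\le\epsilon\sum_{\Gamma\ni u,\ 2\le|\Gamma|\le m}\nu(\Gamma)\,p^{-m}\le\epsilon^2Pp^{-m}.$$
Also $\sum_{T\ni u}\hat F(T)^2=p(1-p)\|D_uF\|_2^2$. By Cauchy–Schwarz, the small causes contribute at most $\frac12\epsilon\sqrt{Pp^{-m}}\sum_u\|D_uF\|_2$.

Write $R_p$ as the intersection of two independent copies $R',R''$ of $R_{\sqrt p}$. Monotonicity gives $D_uF(R_p)^2\le D_uF(R')\,D_uF(R'')$, so $\|D_uF\|_2\le\mathbb ED_uF(R')$. The sum of these expectations is the derivative at $\sqrt p$ of the convex function $x\mapsto\mathbb EF(R_x)$, which takes values in $[0,1]$. It is therefore at most $1/(1-\sqrt p)\le2/a$.

*Step 4: the cutoff.* Take $m=\max\{1,\lfloor\ln P/(2\ln(1/p))\rfloor\}$. If $m=1$, the small causes contribute nothing. Otherwise $p^{-m}\le\sqrt P$. In both cases
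$$\frac{d}{dt}\mathbb EL(X_t)\le\frac{4\epsilon P\ln(1/p)}{\ln P}+\frac{\epsilon P^{3/4}}a.$$
Since $p\ge(1-a)(1-t)$, we have $\int_0^1\ln(1/p)\,dt\le1+\ln\frac1{1-a}$. Integrating proves (a). ∎

*Proof of (b).* Put
$$s=\ln\frac8a,\qquad \gamma=\frac{300s\ln P}{aP},\qquad\tau=\lceil s/\gamma\rceil\le\frac{2s}\gamma,\qquad\beta=\frac{aP}{8\tau}\ge18\ln P.$$

*Step 1: the causes.* Draw $M=P^3$ independent copies $A_1,\dots,A_M$ of $R_\gamma$, and write $A(J)=\bigcup_{j\in J}A_j$. With probability tending to one, they have three properties.

1. Each belief lies in at most $2M\gamma$ sets, and each pair in at most $2M\gamma^2$.
2. $|A(J)|\ge(1-a/4)P$ whenever $|J|\ge\tau$.
3. With probability at least $1-P^{-3}$ over $R$, both $|R|\le(1-a/2)P$ and $|A(J)\setminus R|\ge\beta|J|$ for all $|J|\le\tau$.

Property 1 follows from the Chernoff bound. For property 2, a given $\tau$ sets leave at most $aP/8$ beliefs uncovered in expectation. They leave more than $aP/4$ with probability at most $e^{-aP/24}$, and there are at most $M^\tau\le e^{aP/50}$ choices.

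For property 3, let $|J|=j\le\tau$. Over the sets and $R$ together, $|A(J)\setminus R|$ is binomial with mean $aP(1-(1-\gamma)^j)$. By concavity in $j$, this is at least $\frac78aPj/\tau=7\beta j$. The count falls below $\beta j$ with probability at most $e^{-2\beta j}\le P^{-36j}$. Sum over the at most $P^{3j}$ choices of $J$ and over $j\ge1$, add Hoeffding's bound for $|R|$, and apply Markov's inequality. Fix sets with all three properties.

*Step 2: the task.* Let $\psi(S,J)=|S\cup A(J)|-\beta|J|$, which is jointly submodular. Define
$$r(S)=\min\Bigl\{(1-\tfrac a2)P,\ \min_{|J|\le\tau}\psi(S,J)\Bigr\},\qquad L(S)=\frac{|S|-r(S)}{aP/2}.$$
Adding a belief raises $r$ by an amount in $[0,1]$, and $r(S)\le|S|$. So $L$ is nonnegative and non-decreasing.

To check that $r$ is submodular, take $S$ and $T$. If either has value $(1-a/2)P$, the inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. Then
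$$r(S)+r(T)\ge\psi(S\cap T,J\cap J')+\psi(S\cup T,J\cup J').$$
The first term is at least $r(S\cap T)$. The second is at least $r(S\cup T)$: by definition if $|J\cup J'|\le\tau$, and otherwise because property 2 bounds it below by $(1-a/4)P-2\tau\beta=(1-a/2)P$.

Thus $L$ is supermodular, and $L([P])=1$. On the event in property 3, $L(R)=0$. Any given pair lies in $R$ with probability $(1-a)^2>P^{-3}$, so $L$ vanishes on all sets of size at most two.

*Step 3: the module.* Put $\theta=\min\{\lambda,\Delta/\gamma\}$. Give each $A_j$ intensity $\theta/(2M\gamma)$, and add singleton causes to bring every belief's total to $\lambda$. By property 1 and (2), this is possible and the covariances are at most $\Delta$.

Let $N$ count the indices $j$ whose cause occurs. Then $\theta/(4\gamma)\le\mathbb EN\le\tau/2$. Taking $J$ among these indices shows $L(X)\ge\min(N,\tau)/(4\tau)$. Since $N$ is binomial,
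$$\mathbb E\min(N,\tau)\ge\mathbb EN-\mathbb E[N(N-1)]/\tau\ge\mathbb EN/2.$$
Hence $W-G\ge\theta/(64s)-P^{-3}$, which proves (b). ∎

## 5 When redundancy disappears

Theorem 1 forfeits a constant part of the redundancy. Forfeiting nearly all of it takes a more rigid task. In the next one, each right belief supplies one symbol of an encoded message, and the loss is the fraction of the message left undetermined.

**Proposition 2 (Twin modules).** *Fix $a_0\in(0,1)$. There are constants $C,d_0$ and a function $\omega(n)\to0$, depending only on $a_0$, with the following property. For every prime $q$ and integers $b\ge1$ and $d\ge d_0$, there is a compounding task on $n=q^{bd}$ beliefs whose loss vanishes on sets of size at most two.*

*For every $a\in[a_0,1)$ and $2\le k\le q^b$, there are common-cause modules $X,X'$ of accuracy $a$, with the same order-$k$ rates and covariances at most $1/q$, such that*
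$$\mathbb EL(R)\le\omega(n),\qquad\mathbb EL(X')\le\omega(n)+\frac{16}{a_0^2q},\qquad\mathbb EL(X)\ge1-a-\frac{C\iota}{\sqrt d}.$$
*Here $\iota=1$ if $k=2$, and $\iota=q$ otherwise.*

*Proof. Step 1: the task.* Index the beliefs by the field $\mathbb F_n$. An exponent $0\le i<n$ has $bd$ digits in base $q$. Let $\mathrm{wt}(i)$ be the sum of the $d$ digits whose positions are multiples of $b$. Let $\mathcal C_\ell$ be the $\mathbb F_n$-span of the functions $z^i$ with $\mathrm{wt}(i)\le\ell$.

Then $\dim\mathcal C_\ell/n$ is the distribution function of a sum of $d$ independent uniform digits. The Berry–Esseen theorem gives an absolute constant $C_0$ with
$$\dim\mathcal C_\ell-\dim\mathcal C_{\ell-q}\le C_0n/\sqrt d\qquad\text{for all }\ell.\tag{4}$$
For large $d$ we can therefore fix $\ell$ so that $\rho=\dim\mathcal C_\ell/n$ lies in $[a_0/4,a_0/2]$.

Let $V(S)$ be the space of words of $\mathcal C_\ell$ supported in $S$, and put $L(S)=\dim V(S)/(\rho n)$. This is supermodular because $V(S)+V(T)\subseteq V(S\cup T)$ and $V(S)\cap V(T)=V(S\cap T)$. By Lucas's theorem, $(\alpha z+\beta)^i$ involves only exponents that are digitwise at most $i$. So $L$ is invariant under the affine group of $\mathbb F_n$, which is doubly transitive.

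*Step 2: independent errors.* We follow Kudekar et al. [12]. Let $\varphi(p)$ be the probability that some word of $V(R_p\cup u)$ is nonzero at $u$. It does not depend on $u$. Differentiating in $p$ shows $\mathbb EL(R_p)=\rho^{-1}\int_0^p\varphi$, so $\int_0^1\varphi=\rho$.

The event is increasing and invariant under a transitive group on the other $n-1$ beliefs. For such events, the Friedgut–Kalai theorem [13] says that $\varphi(p)>\eta$ implies $\varphi(p')>1-\eta$ once $p'-p\ge C_1\ln(1/(2\eta))/\ln(n-1)$, with $C_1$ absolute.

Put $p_0=1-3a_0/4$ and fix $0<\eta\le1/10$. If $\varphi(p_0)>\eta$ and $n$ is large in terms of $a_0$ and $\eta$, then $\rho\ge0.9\cdot5a_0/8>a_0/2$, a contradiction. So $\varphi(p_0)\to0$, and $\mathbb EL(R_p)\le\omega(n)$ for all $p\le p_0$. A nonzero word with at most two nonzero entries would give $\varphi(p_0)\ge p_0>1/4$, so there is none when $d_0$ is large.

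*Step 3: the modules.* Let $g$ be a uniformly random polynomial of degree below $k$ over $\mathbb F_n$. Let $\operatorname{Tr}$ be the trace to $\mathbb F_q$, and put $\Gamma_y=\{z:\operatorname{Tr}g(z)=y\}$ for $y\in\mathbb F_q$. All $\Gamma_y$ have the same law. On any $k$ beliefs, that law agrees with the law of $R_{1/q}$.

Draw $N\sim\text{Poisson}(\lambda q)$. Let $X$ be the union of $N$ independent copies of $\Gamma_0$, and $X'$ the union of $N$ independent copies of $R_{1/q}$. By Poisson splitting, both are common-cause modules of accuracy $a$. Their order-$k$ rates agree. Since $\nu_{uv}=\lambda/q$, their covariances are at most $a\lambda/q\le1/q$.

Given $N$, the errors of $X'$ are independent with accuracy $(1-1/q)^N$. This accuracy has mean $a$, and its variance equals the covariance of two errors. By Chebyshev's inequality it is below $3a_0/4$ with probability at most $16/(a_0^2q)$. Step 2 now bounds $\mathbb EL(X')$.

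*Step 4: multiplying by an indicator.* Multiplying monomial functions adds their exponents in base $q$, with the last carry wrapping around. In each monomial of $\operatorname{Tr}g$, the nonzero digits of the exponent lie in $b$ cyclically consecutive positions. Exactly one of these positions is counted by $\mathrm{wt}$. Outside them, a carry resets some digits to zero and raises at most one digit by one.

So multiplying by such a monomial raises $\mathrm{wt}$ by at most $q$. If $k=2$, the exponent is zero or a power of $q$, and the increase is at most one.

The indicator of $\Gamma_y$ is $1-(\operatorname{Tr}g-y)^{q-1}$. Multiplication by it therefore maps $\mathcal C_{\ell-\iota q}$ into $V(\Gamma_y)$. These indicators sum to one, so (4) gives
$$\sum_y\dim V(\Gamma_y)\ge\dim\mathcal C_{\ell-\iota q}\ge\rho n-C_0\iota n/\sqrt d.\tag{5}$$

*Step 5: unions of causes.* Let $e(S)=|S|/n-L(S)$. Averaging (1) over the translates of $S$ shows $e\ge0$. A nonnegative submodular function is subadditive, so $\mathbb Ee(X)\le\lambda q\,\mathbb Ee(\Gamma_0)$. By (5), $q\,\mathbb Ee(\Gamma_0)\le C_0\iota/(\rho\sqrt d)$. Since $\mathbb Ee(X)=1-a-\mathbb EL(X)$, the proof is complete. ∎

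For $P>n$, we add beliefs that do not affect the loss and that err independently.

**Theorem 2 (Retained share).** *Fix $a\in(0,1)$. There are constants $c,C,\Delta_0>0$, depending only on $a$, such that the following hold for $P^{-2}\le\Delta\le\Delta_0$.*

*(a) On every compounding task, every common-cause module of accuracy $a$ with covariances at most $\Delta$ has*
$$G\ge c\sqrt{\frac{\ln(1/\Delta)}{\ln P}}\;W.$$

*(b) Some such task and module have $W>0$ and $G\le C\sqrt{\ln(1/\Delta)/\ln P}\;W$.*

*Proof.* Part (a) is proved in Appendix A. For (b), use Proposition 2 with $a_0=a$, $b=1$, $k=2$, a prime $q\in[1/\Delta,2/\Delta]$, and $d=\lfloor\ln P/\ln q\rfloor$. If $d$ exceeds a constant depending on $a$, then $W\ge(1-a)/2$ and $G=O(1/\sqrt d)$, as required. Otherwise $\ln(1/\Delta)/\ln P$ is bounded below, and independent errors on any task with $W>0$ suffice. ∎

**Theorem 3 (Polynomial order).** *For every $\eta\in(0,1)$ there is a $c>0$ such that, for all large $P$, one compounding task has the following property. At every accuracy $a\in[\eta,1)$, there are two common-cause modules with the same order-$\lfloor P^c\rfloor$ rates and covariances at most $\eta$. One has expected loss at most $\eta$, and the other at least $1-a-\eta$.*

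*Proof.* In Proposition 2 take $a_0=\eta$, a prime $q\ge32/\eta^3$, and $d\ge d_0$ with $Cq/\sqrt d\le\eta$. Put $b=\lfloor\ln P/(d\ln q)\rfloor$ and $k=q^b$. For large $P$, we have $\omega(n)\le\eta/2$ and $k\ge P^{1/(2d)}$. ∎

**Corollary 1 (Certification).** *Fix $h>0$ and put $a^*=h/(1+h)$.*

*(a) Consider any rule that knows the task of Theorem 3 and a module's order-$\lfloor P^c\rfloor$ rates. At every $a\in[\eta,a^*-\eta)$, it either approves a harmful associated module or rejects one with benefit at least $1-(1+h)\eta$.*

*(b) Fix $0<a<a^*$ and let $\Delta=P^{-o(1)}$. There are compounding tasks and associated modules of accuracy $a$, with covariances at most $\Delta$, for which the Blind-Spot Gate predicts benefit $1$. Independent errors would give $1-o(1)$, but the true benefit tends to $a-(1-a)h<0$.*

*Proof.* (a) The rule treats the twins alike, and the worse twin has benefit at most $(1+h)(a+\eta-a^*)<0$.

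(b) Use the construction of Theorem 2(b) with $\min\{\Delta,\Delta_0\}$, for which $d\to\infty$. All single-error costs and pair interactions are zero, so the gate returns $\bar B(\emptyset)=1$. ∎

By Proposition 1(a), the range of accuracies in (a) cannot extend above $a^*$.

## 6 Discussion

**Read a covariance against the size of the team.** No fixed tolerance on pairwise dependence certifies redundancy at all team sizes, even when the errors are known to be associated. Proposition 1(b) and Theorem 1(a) give valid alternatives: simulate independent errors at the module's accuracy, then subtract a margin proportional to $\Delta P$, or to $\Delta P/\log P$ for common causes. Theorem 1(b) shows that the second margin has the right order.

**Replay whole error patterns.** The twins of Theorem 3 have identical joint tables on every set of at most $P^c$ beliefs, yet their losses differ by a constant. A number of complete logged error patterns that does not grow with $P$, replayed in the simulator, separates them with high probability.

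**Limitations and future work.** The results are worst-case and asymptotic. The tasks are engineered and the constants are large, so they do not contradict the gate's performance on the twelve-belief teams of [1]. For general associated modules, a factor $\log P$ separates Proposition 1(b) from Theorem 1(b), and we have not proved Theorem 2(a). Both questions remain open.

## Appendix A: Proof of Theorem 2(a)

**Setting.** Take the weights $w_u$ of (1) for $L$, and put $\sigma(S)=\sum_{u\in S}w_u-L(S)$. This function is nonnegative and submodular, and it vanishes at $\emptyset$ and $[P]$. Also $\mathbb E\sigma(X)=G$ and $\mathbb E\sigma(R)=W$. Let $O$ maximize $\sigma$, so that $\sigma^*=\sigma(O)\ge W$. Put $\Delta_0=(a^2\lambda/(2e))^2$.

*Step 1: a Lipschitz minorant.* Apply (1) to $-\sigma$, listing $O$ first. This gives a vector $x$ with $x(S)=\sum_{u\in S}x_u\le\sigma(S)$ for all $S$, with equality at $O$ and $[P]$. Since $O$ maximizes $x(S)$ and $x([P])=0$, we have $\sum_u|x_u|=2\sigma^*$. Define
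$$\sigma'(S)=\min_T\Bigl\{\sigma(T)+\sum_{u\in S\triangle T}|x_u|\Bigr\},\qquad H(y)=\int_{-\infty}^{\infty}\sigma'(\{u:y_u>t\})\,dt.$$
The expression being minimized is jointly submodular, so $\sigma'$ is submodular. It satisfies $\max\{0,x(S)\}\le\sigma'(S)\le\sigma(S)$.

Its Lovász extension $H$ is convex [14] and positively homogeneous, hence subadditive. Directly from the integral, $H$ is submodular on $\mathbb R^P$, is unchanged by adding a constant vector, and satisfies
$$H(y)\ge\max\{0,\langle x,y\rangle\},\qquad|H(y)-H(y')|\le\sum_u|x_u||y_u-y'_u|.$$
Suppose the coordinates of a random vector $E$ have a common mean and variances at most $v^2$. Then, for any jointly distributed $Y$,
$$\mathbb E|H(Y+E)-H(Y)|\le2v\sigma^*.\tag{6}$$

*Step 2: Gaussian comparison.* Let $Z,\tilde Z$ be centered Gaussian vectors, with $\gamma_{uv}=\mathbb E(Z_u-Z_v)^2$ at least $\tilde\gamma_{uv}=\mathbb E(\tilde Z_u-\tilde Z_v)^2$ for all $u,v$. We claim that $\mathbb EH(y+Z)\ge\mathbb EH(y+\tilde Z)$ for every $y$.

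We interpolate as in [15]. After mollifying, $H$ has a Hessian with nonpositive off-diagonal entries and zero row sums. Take $Z$ and $\tilde Z$ independent. Gaussian integration by parts gives
$$\frac d{dt}\mathbb EH\bigl(y+\sqrt t\,Z+\sqrt{1-t}\,\tilde Z\bigr)=\frac12\sum_{u<v}(\gamma_{uv}-\tilde\gamma_{uv})\,\mathbb E[-\partial_u\partial_vH]\ge0.$$
Since $H$ is Lipschitz, the mollification can be removed.

*Step 3: thinned modules.* For $\theta\in[0,1]$, let $X^\theta$ have intensities $\theta\nu$. Write $X$ as the union of independent sets $X^\theta$ and $X^{1-\theta}$. Then $\mathbb E[\mathbf 1_X\mid X^\theta]$ is $a^{1-\theta}\mathbf 1_{X^\theta}$ plus a constant vector. Jensen's inequality gives
$$\mathbb E\sigma'(X^\theta)\le G/a.\tag{7}$$

*Step 4: an upper bound.* Let $\xi$ be standard normal. Choose an absolute constant $K$ and then $0<\delta\le\min\{1,\lambda\}$ so that
$$2\,\mathbb E(|\xi|-K)_+^2+8K^2\delta\le1/2500.$$
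Let $m$ be the least integer such that $\Lambda=m\delta\ge\max\{50^4,\ 8\ln P/\ln(1/\Delta)\}$. Since $\Delta\ge P^{-2}$, we have $\Lambda=O(\ln P/\ln(1/\Delta))$.

Draw $m$ independent batches of causes, each with intensities $(\delta/\lambda)\nu$. Give each occurrence $\Gamma$ an independent standard normal mark $\xi$, and put $Y=\sum(K+\xi)\mathbf 1_\Gamma$, summed over all occurrences. Let $\bar\xi$ be $K+\xi$ clipped to $[0,2K]$. Let $M_j(u)$ be the largest $\bar\xi$ among the occurrences in batch $j$ that contain $u$, or zero if there are none.

For $0\le t<2K$, the set $\{M_j>t\}$ is a thinned module. So (7) gives $\mathbb EH(M_j)\le2KG/a$.

The coordinates of $Y-\sum_jM_j$ are identically distributed. At a given belief, a batch covering it $N\sim\text{Poisson}(\delta)$ times contributes two errors:

- The clipping error is a compound Poisson sum of centered terms, with second moment $\delta\,\mathbb E(|\xi|-K)_+^2$.
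- Replacing the sum by the maximum changes it by at most $2K(N-1)_+$, whose second moment is at most $4K^2\delta^2$.

The batches are independent, so each coordinate has variance at most $\Lambda/2500$. Subadditivity and (6) give
$$\mathbb EH(Y)\le2KmG/a+0.04\sqrt\Lambda\,\sigma^*.\tag{8}$$

*Step 5: a lower bound.* Let $N_u\sim\text{Poisson}(\Lambda)$ count the occurrences containing $u$. Let $N_{uv}$ count those containing both $u$ and $v$. By (2), its mean is at most $\Lambda\Delta/(a^2\lambda)$. The Poisson tail bound and $\Delta\le\Delta_0$ give
$$\Pr[N_{uv}\ge\Lambda/2]\le\Bigl(\frac{2e\Delta}{a^2\lambda}\Bigr)^{\Lambda/2}\le\Delta^{\Lambda/4}\le P^{-2}.$$
So the event $\mathcal E$ that $N_{uv}<\Lambda/2$ for all pairs has probability at least $1/2$.

Given the occurrences, let $Z'$ have independent centered Gaussian coordinates of variance $(\Lambda-N_u)_+$, independent of the marks. Unconditionally, these coordinates have variance at most $\sqrt\Lambda\le\Lambda/2500$. By (6), adding $Z'$ changes $\mathbb EH(Y)$ by at most $0.04\sqrt\Lambda\,\sigma^*$.

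Given the occurrences, $Y+Z'$ is Gaussian with mean $y=(KN_u)_u$. On $\mathcal E$, every difference of two coordinates has variance at least $2\Lambda-2N_{uv}\ge\Lambda$. Apply Step 2 with $\tilde Z=\sqrt\Lambda\,\xi\,\mathbf 1_O$ on $\mathcal E$, and with $\tilde Z=0$ otherwise, where $\xi$ is a fresh standard normal. Bound $H$ below by $\langle x,\cdot\rangle$ when $\xi>0$ and by zero otherwise. This yields
$$\mathbb E\bigl[H(Y+Z')\mid\text{occurrences}\bigr]\ge\tfrac12\langle x,y\rangle+\mathbf 1_{\mathcal E}\sqrt{\Lambda/(2\pi)}\;\sigma^*.$$
The first term has mean $\frac12K\Lambda\,x([P])=0$. Hence $\mathbb EH(Y+Z')\ge0.19\sqrt\Lambda\,\sigma^*$, and $\mathbb EH(Y)\ge0.15\sqrt\Lambda\,\sigma^*$.

Combining this with (8) and $m=\Lambda/\delta$ gives
$$G\ge\frac{a\delta}{20K\sqrt\Lambda}\,\sigma^*\ge c\sqrt{\frac{\ln(1/\Delta)}{\ln P}}\;W.\qquad∎$$
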